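# Analysis of Neutral Drift in Geometric Semantic Genetic Programming with Block Mutations on Boolean Functions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With suitable block mutations, Geometric Semantic Genetic Programming (GSGP) fits a random training set of any Boolean function in polynomial time. We ask what happens *next*. If offspring of equal fitness are accepted, the search keeps rewriting its outputs on unseen inputs. We determine where this drift leads, for uniformly sampled training sets of size polynomial in the number $n$ of variables.

For Multiple Size Block Mutation we give an asymptotically exact formula for the limiting predictions, valid for *all* Boolean functions. For targets that take each value on a constant fraction of the inputs, it follows that the critical exponent of the training set size for vanishing error is an *integer* or infinite. For a function of a fixed number of variables, this exponent is its certificate complexity.

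We then consider every block mutation that picks its variables uniformly, with any distribution on their number. If such an operator fits training sets of size $n^{\Omega(1)}$ of all Boolean functions in polynomial time, then it can retain only targets that are close to functions of boundedly many variables. On majority its expected error reaches $1/2-o(1)$ in polynomial time, even when the search starts at the target itself.

## 1. INTRODUCTION

GSGP [12] varies programs with operators whose effect on the output vector is known by construction. For Boolean functions, Moraglio, Mambrini and Manzoni [13] observed that a small training set leaves almost all entries of this vector neutral. They overcame this with *block mutations*, which force a whole subcube of inputs to one value, and obtained polynomial runtime with high probability on every Boolean problem. Their Multiple Size Block Mutation (MSBM) has no parameter and was the fastest in their experiments. They left the inductive bias of GSGP as an open problem.

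Mambrini, Yu and Yao [11] proposed a framework for measuring the generalisation of these operators. The closest work to ours is by Corus and Oliveto [6]. They proved that Fixed Block Mutation generalises poorly on conjunctions. They also designed two algorithms based on Varying Block Mutation (VBM), one for functions of constant size and one for conjunctions and disjunctions. These results concern particular classes of targets. For the wider theory of genetic programming see [10], and for the effect of neutral moves on runtime see [7].

A runtime analysis ends at the optimum, but a run with a fixed budget of generations does not. Any block that contradicts no training example can still be written over the current solution. This raises a question that seems not to have been asked: *if GSGP holds the correct function, does it keep it, and if not, what does it replace it with?*

We answer it for hill-climbers that accept ties, on uniformly random training sets of polynomial size $\tau$.

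- With MSBM, the limiting prediction at an input is an explicit vote among short conjunctions over polylogarithmically many variables (Theorem 1). This holds for every target.
- For targets that are not nearly constant, learning proceeds in steps at $\tau=n,n^2,n^3,\dots$ (Theorems 2 and 3). Up to logarithmic factors, a conjunction of $j$ literals protects an input when $\tau$ exceeds $n^j$ and the conjunction errs on less than a fraction $n^{-j}$ of the inputs it covers.
- For $\tau\ge n^{\Omega(1)}$, any distribution of block widths that achieves polynomial runtime on all Boolean functions forgets every target that is far from depending on boundedly many variables (Theorems 4 and 5).

Several ingredients have precedents. Overwriting by random shapes is Matheron's dead leaves model [2], and voting among conjunctions consistent with the data is the basis of Logical Analysis of Data [3]. Steps at integer exponents are known for kernel regression, where they are governed by polynomial degree [9]. Lemma 2 follows the idea of Friedgut [8] and of Chan, Lee, Raghavendra and Steurer [5] of isolating the variables in large Fourier coefficients. We need a pointwise, multiplicative version of it. The second moment bound in Lemma 4 is in the style of work on spread set systems [1].

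Section 2 describes the algorithm and its limit. Section 3 analyses MSBM and then general block mutations. Section 4 gives examples, and Section 5 concludes.

## 2. GSGP WITH BLOCK MUTATIONS

### 2.1 Setting

The target is $f:\{0,1\}^n\to\{0,1\}$. The training set $T$ consists of $\tau\ge2$ independent uniform inputs labelled by $f$, and is fixed during the run. The *error* of a solution is the fraction of all inputs on which it differs from $f$.

For a set $S$ of variables, the *block* $[x]_S$ is the set of inputs that agree with $x$ on $S$. Its *width* is $|S|$. The mutation $(B,b)$ forces the output to $b$ on the block $B$ and changes nothing else.

DEFINITION 1. ***Unbiased block mutation:*** *Let $\pi$ be a distribution on $\{0,\dots,n\}$. The operator draws $v$ from $\pi$, a uniform set of $v$ variables, a uniform block $B$ on these variables and a uniform bit $b$. It then applies $(B,b)$.*

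In [13], VBM is the case where $\pi$ is a point mass, and MSBM is the case where $\pi$ is uniform. GSGP keeps one solution, and accepts the offspring if it makes no more training errors than the parent. The experiments in [13] reject ties. Under that rule there is no drift, and our results do not apply.

Let $N_b(x,S)$ be the number of examples in $[x]_S$ whose label is not $b$. We call them *counterexamples*. Let $\varepsilon_b(x,S)$ be the fraction of $[x]_S$ on which $f\ne b$. Then $N_b(x,S)$ is binomial with mean $\tau2^{-|S|}\varepsilon_b(x,S)$.

Logarithms are binary, and $\tilde O$ hides powers of $\log n$. The target, $\tau$ and $\pi$ may depend on $n$. "With high probability" (w.h.p.) means with probability $1-o(1)$, and all estimates are uniform in the target and the input. Fourier coefficients $\hat\varphi(A)$ and characters $\chi_A$ are as in [14].

### 2.2 The Limit of Neutral Drift

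Call $(B,b)$ *harmless* if every example in $B$ has label $b$. The probability that a mutation is harmless, covers $x$ and writes $b$ is

$$W_b(x)=\frac12\sum_v\pi(v)\,2^{-v}\Pr_{|S|=v}\big[N_b(x,S)=0\big].\tag{1}$$

Put $W=W_0+W_1$ and $q=W_1/W$, with $q=1/2$ where $W=0$.

PROPOSITION 1. *If the current solution $h$ fits $T$, then $t$ generations later the output at $x$ is 1 with probability $q(x)+(h(x)-q(x))(1-W(x))^t$.*

PROOF. From a solution that fits $T$, exactly the harmless mutations are accepted. The output at $x$ is the bit of the last harmless mutation covering $x$, or $h(x)$ if there is none. Mutations are independent and identically distributed. □

We call $\mathrm{err}(f,\tau)=\mathbb E_{T,x}|f(x)-q(x)|$, with $x$ uniform, the *limit error*.

## 3. ANALYSIS OF NEUTRAL DRIFT

### 3.1 Multiple Size Block Mutation

Throughout this subsection the operator is MSBM, and $\tau\le n^c$ for a fixed integer $c\ge1$.

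#### 3.1.1 Time to reach the limit

PROPOSITION 2. *For every $f$, w.h.p. over $T$, GSGP fits $T$ in $O(n\tau\log\tau)$ expected generations from any initial solution. At any generation $t=\omega(n\tau\log\tau)$, its expected error is $\mathrm{err}(f,\tau)+o(1)$.*

PROOF. Fix $x$. By Hoeffding's inequality, w.h.p. any two of the $\tau+1$ points formed by $x$ and the training inputs agree in at most $(1/2+n^{-1/3})n$ positions.

Let $v=\lceil\log\tau\rceil+2$. Two of these points agree on a uniform $v$-set with probability at most $2\cdot2^{-v}\le1/(2\tau)$. So for each point $z$, a mutation covers $z$ and no other point, and writes $f(z)$, with probability at least $p=1/(32(n+1)\tau)$.

These events are disjoint, so a solution with $i$ training errors improves with probability at least $ip$. Summing $1/(ip)$ over $i\le\tau$ gives the runtime. Hence w.h.p. $T$ is fitted by generation $t/2$. Since $W(x)\ge p$, Proposition 1 gives the second claim. □

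#### 3.1.2 The limiting prediction

Formula (1) involves every set of variables. We will reduce it to a few short conjunctions, where a conjunction of $j$ literals with $N$ counterexamples has weight $n^{-j}w_j(N)$, and

$$w_j(N)=\sum_{u\ge0}2^{-u-j}\,\frac{(u+j)!}{u!}\,(1-2^{-u})^N\qquad(N\ge0,\ 0^0=1).$$

The index $u$ counts further random literals, which are needed to exclude the counterexamples.

LEMMA 1. *The following hold for $j\le c$.*

*(i) The function $w_j$ is non-increasing, $w_j(0)=2\,j!$, and $w_j(N)=\Theta(\log^j(N+2)/(N+1))$. The last estimate still holds if $(1-2^{-u})^N$ is replaced by $\exp(-N2^{-u-2})$.*

*(ii) If $N\to\infty$ and $N'/N\to1$, then $w_0(N')/w_0(N)\to1$.*

*(iii) Let $G$ be a positive linear combination of terms $w_j(N)$, with possibly dependent binomial arguments $N$. Let $\bar G$ be obtained by replacing each argument by its mean. Then $\mathbb E[G/\bar G+\bar G/G]=O(1)$.*

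PROOF. (i) We have $\sum_u\binom{u+j}{j}2^{-u}=2^{j+1}$. In both sums, the term $u_0=\lceil\log(N+1)\rceil+1$ has the stated order. Relative to it, the term $u_0+i$ is $O((i+1)^j2^{-i})$ and the term $u_0-i$ is $O(2^i\exp(-\Omega(2^i)))$.

(ii) The derivative satisfies $|w_0'(N)|\le2\sum_{u\ge1}4^{-u}\exp(-N2^{-u})=O(N^{-2})$.

(iii) Let $N$ be binomial with mean $\mu$, and put $\rho=(N+1)/(\mu+1)$. By (i), both $w_j(N)/w_j(\mu)$ and its inverse are $O(\rho+1/\rho)$. We have $\mathbb E\rho=1$. Also $\mathbb E[1/\rho]\le2$, because $\mathbb E[1/(N+1)]\le\min(1,1/\mu)$. The ratio $G/\bar G$ is a fixed convex combination of such single-term ratios. Linearity bounds its mean, and convexity of $y\mapsto1/y$ bounds the mean of its inverse. □

Put $V=\lceil(c+1)\log n\rceil$, $\delta=n^{-c-1}$ and $\eta=1/\log n$. Given a set $J$ of variables, call $S$ *good* if

$$\varepsilon_b(x,S')+\delta=(1+O(\eta))\,(\varepsilon_b(x,S)+\delta)$$

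for all $x$, all $b$ and all $S'$ with $S\cap J\subseteq S'\subseteq S$. The implied constant depends only on $c$. Enlarging $J$ keeps good sets good.

LEMMA 2. *For every $f$ there is a set $J$ of $O(\log^{5c}n)$ variables such that, for each $v\le2V$, all but a fraction $\tilde O(\delta)$ of the $v$-sets are good.*

PROOF. Take a set $K$ with $|K|\le c$, a block on $K$ and a bit $b$. Let $\varphi$ be the restriction of $\delta+\mathbf 1[f\ne b]$ to this block, divided by its mean. Then $\mathbb E\varphi=1$ and $0<\varphi\le2/\delta$.

The hypercontractive inequality [14, Chapter 9] states that $\sum_A\rho^{|A|}\hat\varphi(A)^2\le\|\varphi\|_{1+\rho}^2$ for $0\le\rho\le1$. Take $\rho=1/\log(2/\delta)$. Then $\mathbb E\varphi^{1+\rho}\le(2/\delta)^\rho=2$, so the right side is at most 4.

Let $\theta=\eta^2$. Call a nonempty set $A$, disjoint from $K$, *heavy for $K$* if $|\hat\varphi(A)|\ge\theta^{|A|}$ for some block on $K$ and some $b$. The number of heavy sets of size $d$ is at most $2^{c+3}(\rho\theta^2)^{-d}\le L^d$, where $L=O(\log^5n)$.

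Define *cores* recursively. The empty set is a core. If $K$ is a core with $|K|\le c$ and $A$ is heavy for $K$, then $K\cup A$ is a core. An integer $m$ has at most $2^m$ compositions, so there are at most $(2L)^m$ cores of size $m$. Let $J$ be the union of the cores of size at most $c$. Then $|J|=O(L^c)$.

A uniform $v$-set $S$ contains a core of size greater than $c$ with probability at most $\sum_{m>c}(4LV/n)^m=\tilde O(\delta)$. Suppose it contains none, and let $K$ be a maximal core inside $S$. Then $K\subseteq S\cap J$, and no subset of $S\setminus K$ is heavy for $K$. For $K\subseteq S'\subseteq S$, with $\varphi$ taken on $[x]_K$,

$$\frac{\varepsilon_b(x,S')+\delta}{\varepsilon_b(x,K)+\delta}=\sum_{A\subseteq S'\setminus K}\hat\varphi(A)\chi_A(x).$$

This differs from 1 by at most $(1+\theta)^{2V}-1=O(\eta)$. Comparing $S'$ with $S$ shows that $S$ is good. □

THEOREM 1. *Let $f$ be any Boolean function. Let $J$ be the set of Lemma 2, possibly enlarged by a bounded number of variables. For every $\tau\le n^c$, every input $x$ and every bit $b$, w.h.p. over $T$,*

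$$2(n+1)W_b(x)=(1+o(1))\,G_b(x),\qquad G_b(x)=\sum_{K\subseteq J,\ |K|\le c}n^{-|K|}\,w_{|K|}\big(N_b(x,K)\big).$$

*In particular, $q(x)=G_1(x)/(G_0(x)+G_1(x))+o(1)$ w.h.p.*

PROOF. In $2(n+1)W_b(x)$, the widths above $V$ contribute at most $\delta$. The other sets $S$ with $|S\cap J|>c$ contribute $O((|J|V/n)^{c+1})=\tilde O(\delta)$.

Write each remaining set as $K\cup U$, where $K=S\cap J$, $j=|K|\le c$ and $u=|U|\le V-j$. For a uniform $(u+j)$-set $S$,

$$\Pr[S\cap J=K]=\binom{n-|J|}{u}\Big/\binom n{u+j}=(1+o(1))\,\frac{(u+j)!}{u!}\,n^{-j}.\tag{2}$$

Let $Z_{K,u}$ be the fraction of the $u$-sets $U$ outside $J$ for which $N_b(x,K\cup U)=0$. Put $z_{K,u}=(1-2^{-u})^{N_b(x,K)}$ and $a_{K,u}=n^{-j}2^{-u-j}(u+j)!/u!$. Summing over the pairs $(K,u)$ above,

$$2(n+1)W_b(x)=(1+o(1))\sum a_{K,u}Z_{K,u}+\tilde O(\delta),\qquad G_b(x)=\sum a_{K,u}z_{K,u}+\tilde O(\delta).$$

It remains to compare $Z=Z_{K,u}$ with $z=z_{K,u}$. Write $N=N_b(x,K)$.

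If $\varepsilon_b(x,K)<\delta$, then $N=0$ with probability at least $1-1/n$, and in that case $Z=z=1$. There are $\tilde O(1)$ sets $K$, so w.h.p. this happens for all such $K$.

Suppose $\varepsilon_b(x,K)\ge\delta$, and condition on $N$. The counterexamples are independent and uniform on $\{y\in[x]_K:f(y)\ne b\}$. By Lemma 2 and (2), $K\cup U$ is good except with probability $\beta=\tilde O(n^j\delta)=\tilde O(1/n)$. If it is good, each counterexample agrees with $x$ on $U$ with probability

$$2^{-u}\,\varepsilon_b(x,K\cup U)/\varepsilon_b(x,K)=(1+O(\eta))\,2^{-u}.$$

Two independent choices $U,U'$ are disjoint with $K\cup U\cup U'$ good, except with probability $\tilde O(1/n)$. In that case, by inclusion and exclusion, each counterexample agrees with $x$ on $U$ or on $U'$ with probability $(1+O(\eta))(1-(1-2^{-u})^2)$.

The mean value theorem and the bound $Np(1-p)^{N-1}\le1$ give

$$|(1-p)^N-(1-p')^N|\le|p-p'|/\min(p,p').$$

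Hence $\mathbb E[Z\mid N]=z+O(\eta)$ and $\mathbb E[Z^2\mid N]=z^2+O(\eta)$, so that $\mathbb E[\,|Z-z|\mid N]=O(\eta^{1/2})$. We also have $\mathbb E[Z+z\mid N]\le2\exp(-N2^{-u-1})+\beta$. The minimum of two numbers is at most their geometric mean, so

$$\mathbb E\big[\,|Z-z|\bigm|N\big]\le O(\eta^{1/4})\exp(-N2^{-u-2})+\beta.$$

Let $\Delta$ be the sum of $a_{K,u}|Z_{K,u}-z_{K,u}|$ over the pairs with $\varepsilon_b(x,K)\ge\delta$. Lemma 1(i) gives $\mathbb E\Delta\le O(\eta^{1/4})\,\mathbb EG_b(x)+\tilde O(\delta)$.

Let $\bar G$ be $G_b(x)$ with each count replaced by its mean. Then $\bar G\ge w_0(\tau)=\Omega(n\delta)$, so Lemma 1(iii) gives $\mathbb E\Delta=o(\bar G)$. The same lemma bounds $\bar G/G_b(x)$ in probability. Thus w.h.p. both $\Delta$ and the terms $\tilde O(\delta)$ are $o(G_b(x))$. □

#### 3.1.3 The limit error

Let $p_b=\Pr_x[f(x)=b]$. Call $f$ *non-degenerate* if $p_0$ and $p_1$ are bounded away from 0. The term $K=\emptyset$ of $G_b$ is a guess that ignores the input. On its own it would err at $x$ with probability about

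$$\ell(x)=\frac{w_0(\tau p_{f(x)})}{w_0(\tau p_0)+w_0(\tau p_1)}.$$

This is $1/2$ for balanced $f$, and is bounded away from 0 for non-degenerate $f$. Let $Y(x)$ be the sum of the terms of $G_{f(x)}(x)$ with $K\neq\emptyset$.

LEMMA 3. *Let $f$ be non-degenerate and $\tau\to\infty$. W.h.p. over $T$ and a uniform $x$,*

$$|f(x)-q(x)|=\frac{w_0(\tau p_{f(x)})}{w_0(\tau p_0)+w_0(\tau p_1)+Y(x)}+o(1).$$

*In the definition of $Y(x)$, the set $J$ may be enlarged by a bounded number of variables that depend on $x$.*

PROOF. By the law of large numbers and Lemma 1(ii), the term $K=\emptyset$ of $G_b$ is $(1+o(1))w_0(\tau p_{1-b})=\Theta(1/\tau)$ w.h.p.

Consider the wrong label $b=1-f(x)$, with the original set $J$. Here $\varepsilon_b(x,K)$ is the share of the label of $x$ in the block $[x]_K$. For each $K$, this share is below $n^{-1/2}$ for at most a fraction $2n^{-1/2}$ of the inputs. So w.h.p. over $x$ it is at least $n^{-1/2}$ for all the $\tilde O(1)$ sets $K$. By Lemma 1, the nonempty sets then contribute $\tilde O(n^{-1/2}/\tau)=o(1/\tau)$ in expectation.

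Now apply Theorem 1 to each label, using the enlarged set for the label $f(x)$. □

Replace the counts in $\tau Y(x)$ by their means, and call the result $R(x)=\sum_{K\ne\emptyset}r_K$. With $j=|K|$ and $\varepsilon=\varepsilon_{f(x)}(x,K)$,

$$r_K=\Theta\!\left(\frac{\tau}{n^j}\cdot\frac{\log^j(2+\tau\varepsilon)}{1+\tau\varepsilon}\right).\tag{3}$$

Lemmas 1(iii) and 3 give the following criterion. The error at $x$ is $\ell(x)+o(1)$ where $R(x)\to0$, and it is $o(1)$ where $R(x)\to\infty$. Moreover, $\mathrm{err}(f,\tau)\to0$ if and only if $R(x)\to\infty$ in probability. The expression in (3) increases with $\tau$, so a vanishing limit error persists for larger polynomial training sets.

The next theorem replaces $J$ by a quantity that can be read off the target:

$$d_k(x)=\min_{1\le|K|\le k}\ n^{|K|}\,\varepsilon_{f(x)}(x,K).$$

The minimum is over all sets of variables of these sizes, and $d_0=\infty$.

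THEOREM 2. *Fix an integer $k\ge0$ and $\gamma>0$, and let $\Lambda=(\log n)^{6(k+1)^2}$. Let $f$ be non-degenerate and $n^{k+\gamma}\le\tau\le n^{k+1-\gamma}$.*

*(a) W.h.p. over $T$ and a uniform $x$, the error $|f(x)-q(x)|$ is $o(1)$ if $d_k(x)\le1$, and is $\ell(x)+o(1)$ if $d_k(x)>\Lambda$.*

*(b) If $\mathrm{err}(f,\tau)\to0$, then $\mathrm{err}(f,\tau')\to0$ for every fixed $\gamma'>0$ and every polynomially bounded $\tau'\ge n^{k+\gamma'}$.*

*(c) If $\mathrm{err}(f,\tau)\to0$, then $f$ agrees with a decision tree of depth at most $k^2$ on all but a fraction $o(1)$ of the inputs.*

PROOF. By (3), the sets with $j>k$ contribute $\tilde O(n^{-\gamma})$ to $R(x)$.

For $1\le j\le k$, put $s_K=(\log n/n)^j/\varepsilon$, which does not depend on $\tau$. If $\varepsilon\ge n^{-k-\gamma/2}$, then $\tau\varepsilon\ge n^{\gamma/2}$ and $r_K=\Theta(s_K)$. Otherwise both $r_K$ and $s_K$ are $\Omega(n^{\gamma/2})$. This comparison needs only that $\tau$ is polynomially bounded and at least $n^{k+\gamma}$.

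(a) Take $c=k+1$. If $d_k(x)\le1$, add a minimising set $K$ to $J$. Then $s_K\ge\log n$, so $R(x)\to\infty$. If $d_k(x)>\Lambda$, then each of the $O(\log^{5k(k+1)}n)$ terms $s_K$ is at most $\log^kn/\Lambda$, so $R(x)\to0$.

(b) Choose $c$ with $\tau,\tau'\le n^c$, and use the same $J$ for both sizes. The hypothesis implies that $\sum_{1\le|K|\le k}s_K\to\infty$ in probability. This in turn implies that $R(x)\to\infty$ in probability for $\tau'$.

(c) Call a block a *$b$-block* if it has width at most $k$ and $f\ne b$ on at most a fraction $\Lambda/n$ of it. By (a), all but a fraction $o(1)$ of the inputs $x$ lie in an $f(x)$-block.

A 0-block and a 1-block cannot intersect. Their intersection would be at least a fraction $2^{-k}$ of each, so both labels would have share $o(1)$ in it. Hence they fix some variable to opposite values.

We now use the classical simulation of certificates by decision trees [4]. Repeat the following $k$ times. If no 1-block is compatible with the answers so far, output 0. Otherwise query all variables of a compatible 1-block.

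Each round queries a new variable of every 0-block that is still compatible. After $k$ rounds we therefore know whether $x$ lies in a 0-block. We output 0 if it does, and 1 otherwise. This tree is correct on every $x$ that lies in an $f(x)$-block. □

For $1<d_k(x)\le\Lambda$, part (a) is silent, but Lemma 3 still gives the error.

COROLLARY 1. *For every non-degenerate sequence of targets there is $\alpha(f)\in\{1,2,\dots,\infty\}$ with the following property. The limit error for $\tau=\lceil n^\alpha\rceil$ tends to 0 if $\alpha>\alpha(f)$, and does not tend to 0 if $0<\alpha<\alpha(f)$.*

PROOF. The set of successful exponents is closed upwards. By (a) it avoids $(0,1)$. By (b) it contains the whole interval $(k,k+1)$ as soon as it meets it. □

For targets of fixed size we obtain the whole learning curve. A *certificate* for $x$ is a set $K$ such that $f$ is constant on $[x]_K$. Let $C(x)$ be the least size of a certificate, and let $M(x)$ be the number of certificates of that size. The *certificate complexity* of $f$ is $C(f)=\max_xC(x)$.

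THEOREM 3. *Let $f$ be a fixed non-constant function of a fixed number of the $n$ variables, and let $\tau\to\infty$ be polynomially bounded. W.h.p. over $T$ and a uniform $x$,*

$$|f(x)-q(x)|=\frac{w_0(\tau p_{f(x)})}{w_0(\tau p_0)+w_0(\tau p_1)+2\,C(x)!\,M(x)\,n^{-C(x)}}+o(1).$$

*In particular, $\mathrm{err}(f,\tau)\to0$ if and only if $\tau/n^{C(f)}\to\infty$.*

PROOF. Add the relevant variables to $J$, and take $c\ge C(f)$. A nonempty set $K$ that is not a certificate has $\varepsilon=\Omega(1)$. So these sets contribute $\tilde O(1/(n\tau))$ to $Y(x)$ in expectation.

A certificate of size $j$ has no counterexamples and contributes exactly $2\,j!\,n^{-j}$. The smallest certificates consist of relevant variables, and the larger ones contribute $\tilde O(n^{-C(x)-1})$ in total. Now apply Lemma 3. The last claim follows because $C(x)=C(f)$ on a constant fraction of the inputs. □

### 3.2 Unbiased Block Mutations

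One might hope that a better distribution of widths would retain richer targets. We show that the goal of polynomial runtime on all Boolean functions rules this out. The first step holds for *arbitrary* training sets.

Fix an integer $k\ge2$, and now put $V=\lceil k\log n\rceil$. Let $W_b'$ be the part of (1) with $v\le V$, and let $W'=W'_0+W'_1$.

LEMMA 4. *Fix $\theta\in(0,1)$, and let $n$ be large in terms of $k$ and $\theta$. Let $Q$ be a block on which $W'$ has mean $m\ge n^{-k}$. Then there is a set $I$ of at most $(k+1)/\theta$ free variables of $Q$ with the following property. If $\bar W_b$ is the average of $W_b'$ over the free variables outside $I$, and $\bar W=\bar W_0+\bar W_1$, then*

$$\mathbb E_Q\bar W^2\le2^{k+1}m^2,\qquad\mathbb E_Q(W'_b-\bar W_b)^2\le2^{k+1}\theta m^2.$$

PROOF. Draw a mutation and an independent uniform point of $Q$. Condition on the event that the mutation is harmless, has width at most $V$ and covers the point. This event has probability $m$. Let $S$ be the set of variables of the mutation that are free in $Q$, and let $\nu(A)$ be the conditional probability that $A\subseteq S$.

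On $Q$, the indicator of a block $B$ has a Fourier coefficient at $A$ of absolute value $\Pr_Q(B)$ if $B$ fixes all variables of $A$, and 0 otherwise. So the coefficients of $W'_b$ and $W'$ at $A$ are at most $m\nu(A)$ in absolute value.

Conditioning raises probabilities by a factor of at most $n^k$, and $|S|\le V$. Therefore

$$\nu(A)\le n^k(V/n)^{|A|},\qquad\sum_{|A|=j}\nu(A)\le V^j.$$

Let $H=\{i:\nu(\{i\})\ge V^{-k-1}\}$, so that $|H|\le V^{k+2}$. Then

$$\sum_{A\not\subseteq H}\nu(A)^2\le V^{-k-1}\sum_{j=1}^kV^j+n^k\sum_{j>k}(V^2/n)^j=o(1).$$

For $X=|S\cap H|$, the conditional probability that $X\ge j$ is at most $n^k(|H|V/n)^j$. Hence

$$\sum_{A\subseteq H}\nu(A)=\mathbb E\,2^X\le2^k+o(1),$$

and Jensen's inequality gives $\mathbb EX\le k+o(1)$.

Let $I=\{i:\nu(\{i\})\ge\theta\}$. Then $I\subseteq H$ and $|I|\le\mathbb EX/\theta\le(k+1)/\theta$. Moreover,

$$\sum_{A\subseteq I}\nu(A)^2\le2^k+o(1),\qquad\sum_{A\not\subseteq I}\nu(A)^2\le2^k\theta+o(1).$$

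Parseval's identity gives both claims. □

THEOREM 4. *For every integer $a\ge1$ and every $\xi>0$ there is $D$ such that the following holds for large $n$. For every unbiased block mutation and every training set, some function $g:\{0,1\}^n\to[0,1]$ of at most $D$ variables satisfies*

$$\mathbb E_x\big[\,|q(x)-g(x)|\cdot\mathbf 1[W(x)\ge n^{-a}]\,\big]\le\xi.$$

PROOF. Take $k=a+1$ and $q'=W_1'/W'$, with $q'=1/2$ where $W'=0$. Since $W-W'\le n^{-k}$, the inequality $W\ge n^{-a}$ implies $W'\ge n^{-a}/2$ and $|q-q'|\le1/n$.

We build $g$ as a decision tree in $L$ rounds. At first the whole cube is *open*. In each round we treat every open block $Q$ as follows, where $m$ is the mean of $W'$ on $Q$.

- If $m<n^{-k}$, discard $Q$. By Markov's inequality, $W'\ge n^{-a}/2$ on at most a fraction $2/n$ of it.
- Otherwise split $Q$ on the set $I$ of Lemma 4. *Close* each part on which $\bar W\ge m/2$, and set $g=\bar W_1/\bar W$ there. The other parts stay open.

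By the Paley–Zygmund inequality, the closed parts make up at least a fraction $2^{-k-3}$ of $Q$. Since $q'W_0'=(1-q')W_1'$, on these parts we have

$$|q'-g|=\frac{|q'(\bar W_0-W'_0)-(1-q')(\bar W_1-W'_1)|}{\bar W}\le\frac2m\sum_b|W'_b-\bar W_b|.$$

By Lemma 4 and the Cauchy–Schwarz inequality, the parts closed in one round contribute at most $4\sqrt{2^{k+1}\theta}$ to $\mathbb E|q'-g|$. Set $g=0$ on the blocks that are never closed. The expectation in the theorem is then at most

$$(1-2^{-k-3})^L+4L\sqrt{2^{k+1}\theta}+3/n.$$

Choose $L$, and then $\theta$, so that each of the first two terms is at most $\xi/3$. The tree has depth at most $L(k+1)/\theta$, so it reads a bounded number of variables. □

It remains to show that a fast operator rewrites almost every input. Let $\mathrm{dist}_D(f)$ be the least error of a Boolean function that depends on at most $D$ variables.

THEOREM 5. *Fix $\gamma,c,s>0$, and let $n^\gamma\le\tau\le n^c$. Suppose that GSGP with an unbiased block mutation, from some fixed initial solution, fits $T$ within $n^s$ generations with probability at least $1/2$ for every target.*

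*Then there is $a=a(c,s)$, and for each $\xi>0$ there is $D=D(c,s,\xi)$, such that the following holds for large $n$ and every target $f$. Started from any solution that fits $T$, including $f$ itself, GSGP has expected error at least $\mathrm{dist}_D(f)-\xi$ at every generation $t\ge n^{a+1}$.*

PROOF. Average the hypothesis over a uniformly random target. The training inputs are distinct w.h.p., so at a cost of $o(1)$ in probability we may treat the labels as independent fair bits.

The initial solution fits $T$ with probability $2^{-\tau}$. Otherwise, the mutation that completes the fit is harmless and covers an example. Mutations are drawn independently of $T$, so a union bound gives

$$\frac12-o(1)\le n^s\sum_v\pi(v)\,\tau\,2^{-v-1}(1-2^{-v-1})^{\tau-1}.$$

Put $\beta=s+c+2$. For some $v$, writing $p=2^{-v}$, we have $\pi(v)\,p\,(1-p/2)^{\tau-1}\ge n^{-\beta}$. Hence $\pi(v)p\ge n^{-\beta}$ and $\tau p\le3\beta\ln n$. In particular, $v=\Theta(\log n)$.

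Now fix any $f$ and $x$. Let $Z$ be the fraction of the $v$-sets $S$ for which $[x]_S$ contains no example. Then $\mathbb EZ=(1-p)^\tau\ge n^{-4\beta}$.

If $|S\cap S'|=i$, both blocks are empty with probability $(1-2p+2^ip^2)^\tau$. For $i\le v/2$ this is $(1+o(1))(1-p)^{2\tau}$, because $\tau p^{3/2}\to0$. Two uniform $v$-sets have a larger overlap with probability at most $(v^2/n)^{v/2}=n^{-\omega(1)}$. So $\mathbb EZ^2=(1+o(1))(\mathbb EZ)^2$.

By Chebyshev's inequality, w.h.p. $W(x)\ge\pi(v)pZ\ge n^{-a}$, where $a=\lceil5\beta\rceil+1$. When this holds and $t\ge n^{a+1}$, Proposition 1 shows that the output at $x$ is wrong with probability at least $|f(x)-q(x)|-e^{-n}$.

Apply Theorem 4 with $\xi/2$ to each training set. The expected error is at least $\mathbb E|f-g|-\xi/2-o(1)$. Finally, $\mathbb E_x|f-g|\ge\mathrm{dist}_D(f)$, since this expression is affine in the values of $g$ and so is minimised by a Boolean function. □

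For majority, parity and the multiplexer on $n$ variables, fixing boundedly many variables leaves the output asymptotically unbiased. So $\mathrm{dist}_D(f)=1/2-o(1)$, and every operator covered by Theorem 5 loses these standard benchmarks completely.

Functions of boundedly many variables are a real exception. MSBM satisfies the hypothesis of Theorem 5 by Proposition 2, and by Theorem 3 it retains each such function once $\tau$ is a large enough polynomial.

## 4. EXAMPLES

Table 1 illustrates the results for MSBM. It includes a slightly perturbed single variable,

$$f^*(x)=x_1\oplus\mathbf 1\big[x_2+\dots+x_n=\lfloor n/2\rfloor\big].$$

The first three rows follow from Theorem 3. For the last two targets, both labels have share $\Omega(n^{-1/2})$ in every block of bounded width. Hence (3) gives $R(x)=\tilde O(n^{-1/2})$ for every polynomial $\tau$.

**Table 1: Limit error of MSBM as $n\to\infty$, for $\tau=\lceil n^\alpha\rceil$.**

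| Target | $0<\alpha<1$ | $1<\alpha<2$ | $2<\alpha<3$ | $\alpha>3$ |
|---|---|---|---|---|
| $x_1$ | 1/2 | 0 | 0 | 0 |
| $x_1\oplus x_2$ | 1/2 | 1/2 | 0 | 0 |
| $x_2\oplus(x_1\wedge x_3)$ | 1/2 | 1/2 | 1/8 | 0 |
| $f^*$ | 1/2 | 1/2 | 1/2 | 1/2 |
| majority ($n$ odd) | 1/2 | 1/2 | 1/2 | 1/2 |

The target $f^*$ differs from $x_1$ on a vanishing fraction of the inputs, yet no polynomial amount of data lets MSBM keep it. The search does learn it first, so forgetting also occurs in ordinary runs.

PROPOSITION 3. *Run GSGP with MSBM on $f^*$, with $\tau=n^3$, from any fixed initial solution. The expected error is $o(1)$ at generation $\lceil n^2\log^2n\rceil$, and $1/2+o(1)$ at generation $\lceil n^4\log^2n\rceil$.*

PROOF. The second claim follows from Proposition 2 and the bound on $R(x)$ above.

For the first, let $F$ be the current number of training errors, and let $F^*$ be that of the function $x_1$. Then $\mathbb EF^*=O(\tau/\sqrt n)$. Consider the two mutations that write $b$ on the block $x_1=b$. Each has probability $1/(4n(n+1))$. If $F>F^*$, one of them lowers $F$ by at least $(F-F^*)/2$.

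So the expectation of $\max(F-F^*,0)$ shrinks by a factor $1-1/(8n(n+1))$ per generation. At $t=\lceil n^2\log^2n\rceil$ we therefore have $\mathbb EF/\tau=o(1)$.

Condition on the proposed mutations, which are independent of $T$. The solution at generation $t$ is one of at most $2^t$ functions, according to which mutations were accepted. By Hoeffding's inequality and a union bound, w.h.p. its error is at most $F/\tau+\sqrt{t/\tau}$, and $t/\tau\to0$. □

## 5. SUMMARY AND FUTURE WORK

Block mutations were introduced to cope with the neutral entries of the output vector. When ties are accepted, they also keep rewriting those entries, and the search ends up with an inductive bias that does not depend on its history.

For MSBM on uniform training sets of polynomial size, we have determined this bias for all Boolean functions. It is a competition between short, almost error-free conjunctions and wide blocks that miss the counterexamples by chance. For non-degenerate targets, the outcome changes at integer powers of $n$. For unbiased block mutations in general, and training sets of size $n^{\Omega(1)}$, polynomial runtime on all targets forces the loss of every target that is far from depending on boundedly many variables.

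Several questions remain. Our formulas describe runs that continue after the optimum, and we have not determined the error of the *first* solution that fits the training set, with or without ties. The results are asymptotic, and experiments are needed to see at which problem sizes the steps become visible. Finally, Theorem 5 does not cover semantic crossover, or operators that adapt their choice of variables during the run. These are natural candidates for combining fast fitting with lasting generalisation.

## 6. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] C. Bordenave, Y. Gousseau, and F. Roueff. The dead leaves model: a general tessellation modeling occlusion. *Advances in Applied Probability*, 38(1), 2006.

[3] E. Boros, P. L. Hammer, T. Ibaraki, A. Kogan, E. Mayoraz, and I. Muchnik. An implementation of logical analysis of data. *IEEE Transactions on Knowledge and Data Engineering*, 12(2), 2000.

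[4] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288(1), 2002.

[5] S. O. Chan, J. R. Lee, P. Raghavendra, and D. Steurer. Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM*, 63(4), 2016.

[6] D. Corus and P. S. Oliveto. On the generalisation performance of geometric semantic genetic programming for Boolean functions: learning block mutations. *ACM Transactions on Evolutionary Learning and Optimization*, 4(4), 2024.

[7] G. Durrett, F. Neumann, and U.-M. O'Reilly. Computational complexity analysis of simple genetic programming on two problems modeling isolated program semantics. In *Proc. of FOGA*, 2011.

[8] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 18(1), 1998.

[9] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Annals of Statistics*, 49(2), 2021.

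[10] A. Lissovoi and P. S. Oliveto. Computational complexity analysis of genetic programming. arXiv:1811.04465, 2018.

[11] A. Mambrini, Y. Yu, and X. Yao. A framework for measuring the generalization ability of geometric semantic genetic programming (GSGP) for black-box Boolean functions learning. In *Workshop on Semantic Methods in Genetic Programming*, 2014.

[12] A. Moraglio, K. Krawiec, and C. Johnson. Geometric semantic genetic programming. In *Proc. of PPSN*, 2012.

[13] A. Moraglio, A. Mambrini, and L. Manzoni. Runtime analysis of mutation-based geometric semantic genetic programming on Boolean functions. In *Proc. of FOGA*, 2013.

[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
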